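# Quartic Memory Bounds for Inverse Unscented Kalman Filtering under Small Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counter-adversarial systems, a defender uses an inverse filter to infer the estimate that an attacker has formed of it. The inverse unscented Kalman filter (I-UKF) treats the attacker's covariance matrix as a known input and therefore stores only $O(n_x^2)$ numbers for an $n_x$-dimensional state. We determine the memory needed for asymptotic optimality when both agents' measurement noises vanish and the process noise stays fixed. For smooth models with linear attacker measurements, $n_x^4/8+O(n_x^3)$ real registers suffice. Conversely, for almost every time-invariant quadratic system with three measured coordinates and a scalar action, every smooth recursive filter that is asymptotically optimal needs $n_x^4/8-O(n_x^3)$ registers. Hence, both the exponent and the leading constant are sharp. We also construct periodic cubic systems whose forward UKF is stable and computes the exact conditional mean. On these systems, every inverse filter with $o(n_x^4)$ bits, smooth or not, exceeds the minimum mean-squared error by a factor that can be prescribed arbitrarily. On the same systems, I-UKF reports zero variance for a coordinate that it does not know.

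## I. Introduction

A target tracked by a cognitive sensor benefits from knowing what the sensor believes. Inverse Bayesian filtering [1] formalizes this problem. An *attacker* runs a forward filter on noisy measurements of a *defender* and acts on the result. The defender knows its own trajectory, observes the actions in noise, and estimates the attacker's estimate.

For linear Gaussian models, the attacker's covariance matrix does not depend on its measurements. The inverse Kalman filter (I-KF) [1] therefore has to track only the attacker's mean. The unscented KF (UKF) [2] behaves differently. Its sigma points are placed around a noisy estimate, so its covariance depends on noise that the defender never sees.

Singh, Mishra and Chattopadhyay [3] handle this in their inverse UKF (I-UKF) by computing a surrogate for the attacker's covariance and treating it as known. They give sufficient conditions for stability and show that I-UKF is conservative when a statistical linearization is exact. The resulting filter has about twice the memory of the forward UKF.

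In this paper, we ask whether a better design could attain optimal accuracy with comparable memory. We show that it generally cannot, even when the measurements are so accurate that the inverse problem is effectively linear and Gaussian. The attacker's covariance holds about $n_x^2/2$ hidden variables, and the defender must retain essentially the whole covariance matrix of these variables.

### A. Prior Art

The inverse extended KF [4] and the inverse cubature and quadrature KFs [5] also treat the attacker's gain or covariance as a known quantity. The inverse particle filter [6] absorbs it into a time-dependent update map. The thesis [7] collects these filters and their guarantees. A related method in inverse optimal control [8] takes the agent's mean as its belief state. To our knowledge, none of these works bounds the memory of an inverse filter from below.

Linearizing the joint dynamics of a filter's mean and covariance is established in belief-space planning [9], [10]. The small-noise efficiency of the extended KF (EKF) is also classical [11]. Our upper bound combines these two ideas. The main contributions are the lower bounds.

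Exact non-linear filters are typically infinite-dimensional [12], but this does not restrict asymptotically optimal ones. The closest quantitative results concern regression. Dagan, Kur and Shamir [13] show that streaming linear regression needs a number of bits quadratic in the dimension. Jenkinson Alvarez [14] finds the exact continuous state dimension of recursive ridge regression by recovering the design matrix from the gains, and derives a matching error exponent for finite memory.

We also recover a covariance from gains, and combine this with a rank argument of the kind used in realization theory [15]. However, the bounds of [13], [14] are quadratic in the size of one input, which is $O(n_x)$ for an inverse filter. To obtain a quartic bound, we show that three scalar inputs per step can steer the defender's uncertainty about almost the entire UKF covariance.

### B. Our contributions

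**1) Sharp register count.** Suppose the measurement noises vanish and the process noise is fixed. For linear attacker measurements, an inverse filter with $n_x^4/8+O(n_x^3)$ registers is asymptotically optimal at each fixed time (Theorem 1). For a fixed choice of linear sensors and almost every quadratic state transition, no smooth filter achieves this with fewer than $n_x^4/8-O(n_x^3)$ registers (Theorem 2). The same holds for almost every saturated quadratic transition, for which the forward UKF is stable.

**2) Approximate filters.** We construct periodic systems on which any filter with $S$ bits has at least $K\,4^{-(S+1)/N}$ times the minimum mean-squared error (MSE). Here $N=n_x^4/16-O(n_x^3)$, and $K$ is set by a ratio of noise variances and can be arbitrarily large (Theorem 3). This bound is non-asymptotic and allows discontinuous and randomized filters.

**3) Limits of conservativeness.** On the same systems, I-UKF reports zero variance for an uncertain coordinate (Corollary 1). Hence, the linearization hypothesis in [3, Theorem 3] cannot be removed.

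Section II describes the system and memory models, and Section III presents the filters. Section IV constructs the hard systems. We state the guarantees in Section V, evaluate them in Section VI, and conclude in Section VII.

Throughout the paper, $e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. We write $\mathrm{chol}(\Sigma)$ for the lower Cholesky factor, $A\preceq B$ for the positive semidefinite order, and $x_{1:k}=(x_1,\dots,x_k)$. Smooth means $C^\infty$ and analytic means real-analytic. Mutual information $\mathcal I$ is measured in bits.

## II. System Model

The defender's state $x_k\in\mathbb R^{n_x}$, the attacker's measurement $y_k$ and the observed action $a_k$ satisfy

$$
x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h(x_k)+\sigma v_k,\qquad a_k=g(\hat x_k)+\sigma\epsilon_k, \tag{1}
$$

where $\hat x_k$ is the attacker's UKF estimate and $f_k,h,g$ are smooth. The variables $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R_y)$ and $\epsilon_k\sim\mathcal N(0,R_a)$ are independent, with positive definite covariances. This is the model of [3], with the noise level $\sigma>0$ made explicit and time-varying transitions allowed. The defender knows the model and the attacker's algorithm.

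A recursive inverse filter starts from a fixed memory state $s_0$ and computes

$$
s_k=\mathcal F_k(s_{k-1},x_k,a_k,\sigma),\qquad \check x_k=\mathcal G_k(s_{k-1},x_k,a_k,\sigma), \tag{2}
$$

where $\check x_k$ estimates $\hat x_k$. The maps may depend on $k$ and on the model, so only data-dependent storage is counted. Stored past values of $x_k$ and $a_k$ count as memory.

**Definition 1 (Memory).** An *$m$-register filter* has $s_k\in\mathbb R^m$ and maps that are smooth in all arguments, including $\sigma\in\mathbb R$. An *$S$-bit filter* has at most $2^S$ memory states. Its maps need only be measurable and may use an independent random seed.

Some regularity is necessary when counting registers, because one real number can encode arbitrarily many others.

**Definition 2 (Efficiency).** The small-noise risk of an estimator along a trajectory is

$$
\rho_k=\lim_{L\to\infty}\ \liminf_{\sigma\downarrow0}\ \mathbb E\big[\min\{\sigma^{-2}\|\hat x_k-\check x_k\|^2,\,L\}\ \big|\ x_{1:k}\big].
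$$

A filter is *efficient* if, for every $k$ and almost every $x_{1:k}$, it minimizes $\rho_k$ among all measurable functions of $(x_{1:k},a_{1:k},\sigma)$.

Two dimensions appear repeatedly:

$$
D=\frac{n_x(n_x+3)}2,\qquad d=\frac{(n_x-6)(n_x-7)}2. \tag{3}
$$

## III. Forward and Inverse Filters

### A. Forward UKF

We use the UKF of [3, Sec. III-A] with scaling parameter $\kappa\ge0$. The sigma points of $(\hat x,\Sigma)$ are $\hat x$, with weight $\kappa/(n_x+\kappa)$, and $\hat x\pm\sqrt{n_x+\kappa}\,\mathrm{chol}(\Sigma)e_i$, each with weight $1/(2(n_x+\kappa))$.

The time update passes the sigma points of $(\hat x_{k-1},\Sigma_{k-1})$ through $f_{k-1}$. Their weighted mean is $\hat x_{k|k-1}$, and their weighted covariance plus $Q$ is $\Sigma_{k|k-1}$. The sigma points of this predicted pair are then passed through $h$. This gives a mean $\hat y_k$, a cross-covariance $\Sigma^{xy}_k$, and a covariance $\Sigma^y_k$ that includes $\sigma^2R_y$. With $K_k=\Sigma_k^{xy}(\Sigma_k^y)^{-1}$,

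$$
\hat x_k=\hat x_{k|k-1}+K_k(y_k-\hat y_k),\qquad \Sigma_k=\Sigma_{k|k-1}-K_k\Sigma_k^yK_k^T .
$$

We consider two settings. The lower bounds use only the first.

**C1.** $h(x)=Hx$, where $H$ has full row rank.

**C2.** $h$ is any smooth function, and the attacker uses a fixed positive definite design covariance in place of $\sigma^2R_y$.

Under **C1**, $\Sigma_k$ becomes singular as $\sigma\downarrow0$. The recursion nevertheless remains smooth.

**Lemma 1.** *Under **C1** or **C2**, the UKF has coordinates $\zeta_k\in\mathbb R^D$, whose first $n_x$ entries are $\hat x_k$, such that*

$$
\zeta_k=\Psi_k(\zeta_{k-1},y_k,\sigma) \tag{4}
$$

*with $\Psi_k$ smooth for all real arguments, including $\sigma=0$. Under **C1**, if $f$ is jointly analytic in $x$ and a parameter $\vartheta$, then $\Psi_k$ is jointly analytic in its arguments and $\vartheta$.*

*Proof.* See Appendix A. ∎

### B. I-UKF

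The I-UKF [3, Sec. III-B] stores an estimate $\check x_k$, its reported covariance $\overline\Sigma_k$, and a surrogate $\Sigma_k^*$ for $\Sigma_k$. This amounts to $n_x(n_x+2)$ numbers.

It generates sigma points $(x^j,v^j)$ from the mean $(\check x_k,0)$ and covariance $\mathrm{diag}(\overline\Sigma_k,\sigma^2R_y)$; we take their weights to be non-negative. For each point, it runs one forward UKF step from $(x^j,\Sigma_k^*)$ with measurement $h(x_{k+1})+v^j$. The resulting means serve as the propagated points in an unscented update with $a_{k+1}$. The average of the resulting covariances is $\Sigma^*_{k+1}$.

### C. Covariance-augmented inverse filter

To remove the surrogate, we apply an EKF to all of (4). Starting from $P_0=0$, compute

$$
\begin{aligned}
\bar\zeta_k^-&=\Psi_k(\bar\zeta_{k-1},h(x_k),\sigma), & P_k^-&=A_kP_{k-1}A_k^T+B_kR_yB_k^T,\\
\bar\zeta_k&=\bar\zeta_k^-+\bar K_k\big(a_k-g(\bar\zeta_k^-)\big), & P_k&=(I-\bar K_kC_k)P_k^-,
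\end{aligned} \tag{5}
$$

where $\bar K_k=P_k^-C_k^T(C_kP_k^-C_k^T+R_a)^{-1}$ and $g$ acts on the first $n_x$ entries. The matrices $A_k$ and $B_k$ are the Jacobians of $\Psi_k$ in its first two arguments at $(\bar\zeta_{k-1},h(x_k),\sigma)$. The matrix $C_k$ is the Jacobian of $g$ at $\bar\zeta_k^-$.

The estimate $\check x_k$ consists of the first $n_x$ entries of $\bar\zeta_k$. The reported covariance $\overline\Sigma_k$ is $\sigma^2$ times the leading $n_x\times n_x$ block of $P_k$.

## IV. Storing Data in the Forward Covariance

The unscented transform computes the mean of a quadratic function exactly. A product of two unmeasured coordinates therefore copies an entry of the covariance into the estimate. Our constructions use this to read data that were earlier written into the covariance.

Partition $x=(u,p,b)$. Let $\hat x_0=0$, $\Sigma_0=Q=I$, $h(x)=u$, and let $R_y$ be diagonal. Consider

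$$
f_k(u,p,b)=\big(0,\ F_k(u,p)+q_k(b),\ M_k(u,p)\,b\big). \tag{6}
$$

The entries of $q_k$ are quadratic forms. The entries of $F_k$ are polynomials of degree at most two, whose quadratic monomials are $u_ip_j$, or $u_iu_j$ with $i\ne j$. Write $q_k[\Sigma]$ for the result of replacing each $b_ib_j$ by $\Sigma_{ij}$.

Call $(\hat x,\Sigma)$ *split* if $\hat b=0$ and $\Sigma=\mathrm{diag}(\Sigma^u,\Sigma^p,\Sigma^b)\succ0$ with $\Sigma^u$ diagonal.

**Lemma 2.** *One UKF step for (6), with measurement $y$, maps a split pair to a split pair. With $M=M_k(\hat u,\hat p)$, the new values are*

$$
\hat u^+=(I+\sigma^2R_y)^{-1}y,\qquad \hat p^+=F_k(\hat u,\hat p)+q_k[\Sigma^b],\qquad \Sigma^{b+}=M\Sigma^bM^T+I .
$$

*Proof.* The Cholesky factor is block diagonal, so each non-central sigma point displaces exactly one block. Points that do not displace $b$ have propagated $b$-component zero. The two points of a pair that displaces $b$ by $\pm\ell$ have the same propagated $p$-component, and their propagated $b$-components are $\pm M\ell$. Thus, the predicted $b$-mean and the cross-covariance of $p$ and $b$ vanish, and the $b$-covariance is $M\Sigma^bM^T+I$.

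The sigma points reproduce first and second moments. Each quadratic monomial of $F_k$ is a product of uncorrelated coordinates, which gives $\hat p^+$. The predicted $u$-block has mean zero, covariance $I$, and no correlation with the other blocks. The measurement update therefore changes only this block and leaves its covariance diagonal. ∎

In both systems below, $b=(\chi,z)$ with $\chi$ scalar. A prime denotes the corresponding component of $f_k$, and always $u'=0$ and $\chi'=0$. Hence, $\Sigma_k^b=\mathrm{diag}(1,Z_k)$, where $Z_k$ is the UKF's covariance of $z$.

### A. A time-invariant quadratic system

Let $u=(u_1,u_2,u_3)$, $p=(\theta,\psi,o)$, and $z\in\mathbb R^n$ with $n=n_x-7$, so that $d=n(n+1)/2$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, where $\lambda_i$ is the reciprocal of the $i$-th prime. For $\delta>0$, define

$$
\theta'=u_1\theta+(1-u_1)u_2,\qquad \psi'=u_3\theta,\qquad o'=\delta(\mathbf 1^Tz)^2,\qquad z'=\Lambda z+(1+\psi)\chi\mathbf 1, \tag{7}
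$$

and $g(x)=o$. The input $u_1$ determines whether $\hat\theta$ loads a new measurement or holds its value. The input $u_3$ scales the held value before it enters $Z_k$. This system will certify that a certain analytic function is not identically zero.

### B. A periodic cubic system

Let $n_x\ge10$, $u=(\phi,r)$, $p=(\theta,t,o)$, and $z\in\mathbb R^{n_x-6}$. Fix $0<\eta\le1/2$, and set $R_y=\mathrm{diag}(1,\eta^2)$, $R_a=\eta^2$ and $g(x)=o$.

The matrix $Z_k$ has $d$ entries above its diagonal, which we call *cells*. Cell $i$ occupies position $(i_1,i_2)$. Define

$$
d_1=\lfloor d/2\rfloor,\qquad d_2=d-d_1,\qquad k_*=1+d_1(d_2+2),\qquad T=k_*+d,\qquad \gamma^2=\frac{T}{d_2\eta^2}.
$$

Let $\gamma_i=1$ for $i\le d_1$ and $\gamma_i=\gamma$ for $i>d_1$. The default transition is $\theta'=\theta$, $t'=0$, $o'=t$, $z'=z$. Each step modifies it in one of four ways.

| Step | Modification |
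|---|---|
| reset | $f_k\equiv0$ |
| load | $\theta'=\phi$ |
| write$(i,\beta)$ | $z'=z+\chi(\beta e_{i_1}+e_{i_2})$ |
| read$(i)$ | $t'=\gamma_i\,z_{i_1}z_{i_2}$ |

The following $T$ steps are repeated periodically from $k=0$.

1. Reset.
2. For $j=1,\dots,d_1$: load, then write$(j,\theta)$, then write$(i,\theta r/\sqrt{d_1})$ for $i=d_1+1,\dots,d$.
3. Perform read$(1),\dots,$ read$(d)$.

By Lemma 2, write$(i,\beta)$ adds $\beta$, evaluated at the attacker's estimate, to cell $i$. It changes no other cell.

Number the states within a period by $1,\dots,T$. Let $\phi_j$ and $\phi_j+\sigma\xi_j$ be the true and measured values of $\phi$ at the $j$-th load. For $i>d_1$, let $r_{ij}$ and $r_{ij}+\sigma\eta\nu_{ij}$ be the true and measured values of $r$ at the ensuing write to cell $i$. The variables $\phi_j,\xi_j,r_{ij},\nu_{ij}$ are independent standard normals.

Put $\alpha_1=(1+\sigma^2)^{-1}$ and $\alpha_2=(1+\sigma^2\eta^2)^{-1}$. From time $k_*$ to time $T$, the cells contain

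$$
c_j=\alpha_1(\phi_j+\sigma\xi_j)\quad(j\le d_1),\qquad c_i=\frac{\alpha_2}{\sqrt{d_1}}\sum_{j\le d_1}(r_{ij}+\sigma\eta\nu_{ij})\,c_j\quad(i>d_1). \tag{8}
$$

Moreover,

$$
\hat t_k=0\ \ (k\le k_*),\qquad \hat t_{k_*+i}=\gamma_ic_i,\qquad \hat o_1=0,\qquad \hat o_k=\hat t_{k-1}\ \ (2\le k\le T). \tag{9}
$$

Estimating $\hat t_k$ thus amounts to predicting the attacker's next action. The later cells hold the product of a large matrix with the earlier cells. The defender sees this matrix pass through its own state before the actions reveal the vector that it multiplies.

## V. Performance Analyses

### A. Registers that suffice

**Theorem 1 (Efficiency of the augmented filter).** *Under **C1** or **C2**, the filter (5) is an efficient filter with*

$$
\frac{D(D+3)}2=\frac{n_x^4}{8}+O(n_x^3)
$$

*registers. Moreover, for each fixed $k$ and $x_{1:k}$, there is a matrix $\Pi_k$ such that, as $\sigma\downarrow0$, $(\hat x_k-\check x_k)/\sigma$ converges in law to $\mathcal N(0,\Pi_k)$ and $\overline\Sigma_k/\sigma^2\to\Pi_k$.*

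*Proof.* See Appendix A. ∎

### B. Registers that are necessary

**Theorem 2 (Generic lower bound).** *Let $n_x\ge8$, $\kappa\ge0$ and $\hat x_0=0$. Let $\Sigma_0,Q,R_y,R_a$ be identity matrices, $h(x)=[x]_{1:3}$ and $g(x)=[x]_6$. Consider a family $\{f_\vartheta\}_{\vartheta\in\mathbb R^J}$ of time-invariant transitions that is jointly analytic in $(\vartheta,x)$ and contains every polynomial map of degree at most two. For every $\vartheta$ outside a closed set of Lebesgue measure zero, any efficient $m$-register filter satisfies*

$$
m\ \ge\ \frac{d(d-1)}2=\frac{n_x^4}{8}-O(n_x^3).
$$

*Proof.* See Appendix B. ∎

In particular, for almost every quadratic $f$ with these sensors, the least number of registers is $n_x^4/8+O(n_x^3)$. For linear $f$, the gains of I-KF can be precomputed and $n_x$ registers suffice.

**Remark 1 (Stable forward filters).** Theorem 2 also applies to the maps $\tanh(\ell f)/\ell$, taken entrywise, with $f$ quadratic and $\ell\in\mathbb R$. At $\ell=0$, the map is $f$ itself. For $\ell\ne0$, it is bounded. Then $\hat x_{k|k-1}$ and $\Sigma_{k|k-1}$ are bounded, and so is $K_k$ because $\Sigma_{k|k-1}\succeq I$. Also, $x_k$ is a bounded vector plus Gaussian noise. Hence, $\sup_k\mathbb E\|x_k-\hat x_k\|^2<\infty$, which implies stability in the sense of [3, Definition 1].

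### C. Bits needed for approximation

Theorem 2 concerns exact efficiency and does not quantify the loss of a smaller filter. We now quantify this loss for the system of Section IV-B. For any one period, let

$$
\mathcal E=\frac1T\sum_{k=1}^T\mathbb E\|\hat x_k-\check x_k\|^2 .
$$

Let $\mathcal E^*$ be the value attained by the conditional mean given the defender's entire record.

**Theorem 3 (Error under a bit budget).** *Consider the system of Section IV-B with $n_x\ge10$, $\kappa\ge0$ and $\sigma,\eta\in(0,1/2]$. Let $N=d_1d_2=n_x^4/16-O(n_x^3)$.*

*(a) The forward UKF satisfies $\hat x_k=\mathbb E[x_k\mid y_{1:k}]$ and $\sup_k\mathbb E\|x_k-\hat x_k\|^2<\infty$.*

*(b) In every period, $\mathcal E^*\le5.5\,\sigma^2$.*

*(c) In every period, every $S$-bit filter satisfies*

$$
\mathcal E\ \ge\ \frac{0.55\,\sigma^2}{\eta^2}\,4^{-(S+1)/N}\ \ge\ \frac{4^{-(S+1)/N}}{10\,\eta^2}\ \mathcal E^* . \tag{10}
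$$

*Proof.* See Appendix C. ∎

Thus, an error within a factor $C$ of the optimum requires $S\ge N\log_4\frac1{10C\eta^2}-1$. The transitions do not depend on $\sigma$, and the ratio in (10) is uniform in $\sigma$. The obstruction therefore persists in the regime where Theorem 1 applies.

**Remark 2 (Time invariance).** The periodic system becomes time-invariant after appending a noiseless clock $\tau$, with $\tau_0=0$ known. Set $f(x,\tau)=\sum_{j=0}^{T-1}\ell_j(\tau)\,(f_j(x),(j+1)\bmod T)$, where the $\ell_j$ are the Lagrange polynomials for $0,\dots,T-1$. All sigma points share the same $\tau$, and the two additional points coincide with the centre. The UKF reduces to the periodic one with parameter $\kappa+1$, so Theorem 3 carries over.

### D. Conservative estimator

Call a filter *conservative* if $\mathbb E[(\hat x_k-\check x_k)(\hat x_k-\check x_k)^T]\preceq\mathbb E\overline\Sigma_k$. For a conservative $S$-bit filter, the period average of $\mathbb E\,\mathrm{Tr}\,\overline\Sigma_k$ also obeys (10). The I-UKF itself fails in the opposite direction.

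**Corollary 1.** *On the system of Theorem 3, in exact arithmetic and from any initialization, I-UKF reports zero variance for $\hat t_k$ at every $k\ge1$. Its actual MSE for $\hat t_{k_*+i}$ is at least $0.55\gamma^2\sigma^2$ for each $i>d_1$. In particular, it is not conservative, and $\mathcal E\ge\mathcal E^*/(10\eta^2)$.*

*Proof.* See Appendix C. ∎

The authors of [3] note that their conservativeness theorem depends on the adequacy of statistical linearization. Corollary 1 shows that an optimal forward estimate and arbitrarily small measurement noise do not replace this hypothesis. Multiplying the reported covariance by a constant does not help. The example does not contradict the stability result [3, Theorem 2], whose non-singularity and boundedness conditions it does not meet.

## VI. Numerical Illustration

The table lists register counts obtained from the formulas above. The lower bound exceeds the storage of I-UKF for all $n_x\ge13$.

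| $n_x$ | Forward UKF | I-UKF | Necessary (Theorem 2) | Sufficient (Theorem 1) |
|---|---|---|---|---|
| 20 | 230 | 440 | 4,095 | 26,795 |
| 50 | 1,325 | 2,600 | 446,985 | 879,800 |
| 106 | 5,777 | 11,448 | 12,248,775 | 16,695,530 |

For Theorem 3, take $n_x=106$ and $\eta=10^{-2}$, so that $N=6{,}125{,}625$. A double-precision I-UKF occupies $732{,}672$ bits. Every filter of this size has $\mathcal E\ge847\,\mathcal E^*$. Reaching $\mathcal E\le10\,\mathcal E^*$ requires more than $2\times10^7$ bits.

## VII. Summary

We studied the memory saved by treating the attacker's covariance as known. For the sensors considered and almost every quadratic system, a smooth filter needs $n_x^4/8+O(n_x^3)$ registers for small-noise efficiency, and this many suffice. On explicit periodic systems with an optimal forward estimate, even a constant-factor approximation needs order $n_x^4$ bits once the noise ratio $\eta$ is small.

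The upper bound is asymptotic at each fixed time, and we do not claim it uniformly in time. The approximation bound uses a system that retains information for order $n_x^4$ steps. How much memory approximation requires when the forward filter forgets quickly remains open.

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

Represent a positive definite matrix by its Cholesky factor, with logarithms on the diagonal. This is an analytic bijection onto $\mathbb R^{n_x(n_x+1)/2}$ with analytic inverse. Since $\kappa\ge0$, we have $\Sigma_{k|k-1}\succeq Q\succ0$. In both settings, $\Psi_1$ ignores $\zeta_0$ and uses the known pair $(\hat x_0,\Sigma_0)$.

Under **C2**, let $\zeta_k$ represent $(\hat x_k,\Sigma_k)$. The joint sigma-point covariance of $(x,h(x))$ is positive semidefinite, with leading block $\Sigma_{k|k-1}\succ0$. Adding the design covariance to its last block makes it positive definite. Its Schur complement $\Sigma_k$ is then positive definite, and every operation in the recursion is smooth.

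Under **C1**, let $\zeta_k$ represent $(\hat x_k,P)$, where $P=\Sigma_{k|k-1}$. The unscented transform is exact for linear $h$. Hence, $K_k=PH^T(HPH^T+\sigma^2R_y)^{-1}$, which is analytic for all real $\sigma$. For $\sigma>0$,

$$
\Sigma_k^{-1}=P^{-1}+\sigma^{-2}H^TR_y^{-1}H .
$$

It remains to extend $\mathrm{chol}(\Sigma_k)$ to all real $\sigma$.

Apply symmetric Gaussian elimination to the positive semidefinite matrix $H^TR_y^{-1}H$, starting from the last index. This gives a constant lower triangular $U$ with positive diagonal such that $\Delta=U^TH^TR_y^{-1}HU$ is diagonal with entries in $\{0,1\}$. Put

$$
E=I-\Delta+\sigma\Delta,\qquad X=EU^TP^{-1}UE+\Delta .
$$

If $v^TXv=0$, then $Ev=0$ and $\Delta v=0$, so $v=0$. Thus, $X\succ0$ for every real $\sigma$. For $\sigma>0$, we have $EU^T\Sigma_k^{-1}UE=X$, and therefore

$$
\mathrm{chol}(\Sigma_k)=UE\,\mathrm{chol}(X^{-1}).
$$

The right-hand side is analytic in $(P,\sigma)$ for all real $\sigma$. Composing it with the remaining UKF operations proves both assertions. ∎

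### B. Proof of the Theorem

The recursion (5) preserves $P_k\succeq0$ and is smooth on a neighbourhood of this closed set of arguments. A smooth cutoff extends it to all arguments. It stores $D+D(D+1)/2=D(D+3)/2$ numbers.

**Limiting model.** Fix $x_{1:k}$ and the noises $v_{1:k},\epsilon_{1:k}$. By Lemma 1, $\zeta_j$ and $a_j$ are smooth functions of $\sigma$. Denote their values at $\sigma=0$ by a superscript $0$, and their derivatives there by a dot. The values $\zeta_j^0$ and $a_j^0$ depend only on $x_{1:j}$. Differentiating (4) and (1) gives

$$
\dot\zeta_j=A_j^0\dot\zeta_{j-1}+B_j^0v_j+\partial_\sigma\Psi_j,\qquad \dot a_j=C_j^0\dot\zeta_j+\epsilon_j, \tag{11}
$$

with all coefficients evaluated on the run with $\sigma=0$. Let $\dot{\hat x}_k$ be the first $n_x$ entries of $\dot\zeta_k$, and let $\Pi_k=\mathrm{Cov}(\dot{\hat x}_k\mid\dot a_{1:k})$.

**Risk of (5).** At $\sigma=0$, induction shows that $\bar\zeta_j=\zeta_j^0$, that the innovations vanish, and that $P_j$ is the Kalman covariance for (11). Differentiate the mean recursion in (5) at $\sigma=0$. The derivative of the gain multiplies a zero innovation, so the result is the Kalman filter for (11). Consequently, for every value of the noises,

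$$
\frac{\hat x_k-\check x_k}{\sigma}\to\dot{\hat x}_k-\mathbb E[\dot{\hat x}_k\mid\dot a_{1:k}],\qquad \frac{\overline\Sigma_k}{\sigma^2}\to\Pi_k .
$$

The first limit has law $\mathcal N(0,\Pi_k)$. Dominated and monotone convergence give $\rho_k=\mathrm{Tr}\,\Pi_k$.

**Risk of an arbitrary estimator.** Write $v=v_{1:k}$ and

$$
Y_\sigma=(a_{1:k}-a^0_{1:k})/\sigma=\mu_\sigma(v)+\epsilon_{1:k}.
$$

The function $\mu_\sigma$ converges pointwise as $\sigma\downarrow0$. Since $R_a\succ0$, the joint density of $(v,Y_\sigma)$ converges pointwise to that of $(v,\dot a_{1:k})$. By Scheffé's lemma, the laws converge in total variation.

Any estimator can be written as $\check x_k=\hat x_k^0+\sigma\varphi_\sigma(Y_\sigma)$. The loss $l(e)=\min\{\|e\|^2,L\}$ is bounded and Lipschitz, and $(\hat x_k-\hat x_k^0)/\sigma\to\dot{\hat x}_k$ pointwise in $v$. Uniformly over $\varphi_\sigma$, therefore,

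$$
\mathbb E\,l\big((\hat x_k-\check x_k)/\sigma\big)=\mathbb E\,l\big(\dot{\hat x}_k-\varphi_\sigma(\dot a_{1:k})\big)+o(1).
$$

Anderson's inequality [16] states that translating a symmetric convex set cannot increase its probability under a centred Gaussian law. Apply it to balls, conditionally on $\dot a_{1:k}$. The expectation on the right is then at least $\mathbb E\,l(G)$, where $G\sim\mathcal N(0,\Pi_k)$. Letting $\sigma\downarrow0$ and then $L\to\infty$ gives $\rho_k\ge\mathrm{Tr}\,\Pi_k$. ∎

## Appendix B: Proof of Theorem 2

We first bound the number of registers by a rank. We then compute this rank for (7) and extend the result by analyticity.

### A. Preliminaries to the Proof

Let $k_0=d(d+1)+2$. In the limiting model (11), define the $d\times d$ matrix

$$
\Gamma=\mathrm{Cov}\big(\dot a_{k_0+1:k_0+d}\ \big|\ \dot a_{1:k_0}\big).
$$

It is a smooth function of $x_{1:k_0+d}$.

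**Lemma 3.** *In the setting of Theorem 2, if an efficient $m$-register filter exists, then $\mathrm{rank}\,(\partial\Gamma/\partial x_{1:k_0})\le m+d$ at every trajectory.*

*Proof.* **Efficiency determines the gains.** Unrolling (2) gives $\check x_k=\Phi_k(x_{1:k},a_{1:k},\sigma)$, with $\Phi_k$ smooth. If $\Phi_k(x_{1:k},a^0_{1:k},0)\ne\hat x_k^0$, then $\rho_k=\infty$. Otherwise,

$$
\rho_k=\mathbb E\Big\|\dot{\hat x}_k-\sum_{j\le k}\partial_{a_j}\Phi_k\,\dot a_j-\partial_\sigma\Phi_k\Big\|^2,
$$

with derivatives taken at $(x_{1:k},a^0_{1:k},0)$. This equals the minimum $\mathrm{Tr}\,\Pi_k$ only if the subtracted affine function is $\mathbb E[\dot{\hat x}_k\mid\dot a_{1:k}]$.

Let $V_k=\mathrm{Cov}(\dot a_{1:k})\succeq I$. We have $[\dot{\hat x}_k]_6=\dot a_k-\epsilon_k$ and $\mathrm{Cov}(\epsilon_k,\dot a_{1:k})=e_k^T$. Since regression coefficients are unique when $V_k\succ0$,

$$
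\frac{\partial[\Phi_k]_6}{\partial a_{1:k}}=e_k^T-e_k^TV_k^{-1}. \tag{12}
$$

This holds for almost every trajectory. Trajectories have an everywhere positive density and both sides are continuous, so it holds for all trajectories.

**The gains determine $\Gamma$.** Let $\Gamma_i$ be the leading $i\times i$ block of $\Gamma$. By block inversion, $\Gamma_i^{-1}$ is the trailing $i\times i$ block of $V_{k_0+i}^{-1}$. Let $\Omega$ be the lower triangular matrix whose $i$-th row is the last row of $\Gamma_i^{-1}$, padded with zeros. By (12),

$$
[I-\Omega]_{ij}=\frac{\partial[\Phi_{k_0+i}]_6}{\partial a_{k_0+j}},\qquad j\le i. \tag{13}
$$

Write $\Gamma=L\Delta L^T$, with $L$ unit lower triangular and $\Delta$ diagonal. The leading blocks factor in the same way, which gives $\Omega=\Delta^{-1}L^{-1}$. The diagonal of $\Omega$ is thus $\Delta^{-1}$, and

$$
\Gamma^{-1}=\Omega^T\,\mathrm{diag}(\Omega)^{-1}\,\Omega .
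$$

Hence, $\Gamma$ is a smooth function of $\Omega$.

**The memory determines the gains.** Hold $x_{k_0+1:k_0+d}$ fixed. By (2), the right-hand side of (13) is a smooth function of $s^0_{k_0}\in\mathbb R^m$ and $a^0_{k_0+1:k_0+d}\in\mathbb R^d$. Here $s_{k_0}^0$ is the memory state on the run with $\sigma=0$. Both vectors are smooth functions of $x_{1:k_0}$, so the chain rule proves the lemma. ∎

**Lemma 4.** *For the system (7) with $\delta$ sufficiently small, there is a trajectory $x^\circ$ at which $\partial\Gamma/\partial x_{1:k_0}$ has rank $d(d+1)/2$.*

*Proof.* For $k\ge1$, Lemma 2 gives $\hat u_k=u_k+\sigma v_k+O(\sigma^2)$ and

$$
\begin{aligned}
\hat\theta_{k+1}&=\hat u_{1,k}\hat\theta_k+(1-\hat u_{1,k})\hat u_{2,k}, &\hat\psi_{k+1}&=\hat u_{3,k}\hat\theta_k,\\
Z_{k+1}&=\Lambda Z_k\Lambda+(1+\hat\psi_k)^2\mathbf 1\mathbf 1^T+I, &\hat o_{k+1}&=\delta\,\mathbf 1^TZ_k\mathbf 1 .
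\end{aligned}
$$

Here $\hat\theta_1=\hat\psi_1=0$, and $Z_1$ and $\hat o_1$ are constants.

Consider trajectories with $u_{2,k}=0$ for all $k$. Then $\hat\theta_k^0=\hat\psi_k^0=0$. Differentiating at $\sigma=0$, and dropping hats on dotted quantities, gives

$$
\dot\theta_{k+1}=u_{1,k}\dot\theta_k+(1-u_{1,k})v_{2,k},\qquad \dot\psi_{k+1}=u_{3,k}\dot\theta_k,\qquad \dot Z_{k+1}=\Lambda\dot Z_k\Lambda+2\dot\psi_k\mathbf 1\mathbf 1^T .
$$

Consequently,

$$
\dot a_k=2\delta\sum_{l=1}^{k-3}\pi(k-3-l)\,u_{3,l}\,\dot\theta_l+\epsilon_k,\qquad \pi(e)=\Big(\sum_{i=1}^n\lambda_i^e\Big)^2 . \tag{14}
$$

The sequence $\pi$ is a combination, with positive coefficients, of the powers of the $d$ distinct positive numbers $\lambda_i\lambda_j$, $i\le j$. For each $e_0\ge0$, the Hankel matrix $[\pi(e_0+i+j)]_{i,j=0}^{d-1}$ therefore equals $V\Delta V^T$, with $V$ an invertible Vandermonde matrix and $\Delta$ positive diagonal. In particular, it is invertible.

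Divide the times $1,\dots,d(d+1)$ into $d$ blocks of length $d+1$, and choose the inputs as follows.

- At the first time of block $j$, set $u_1=u_3=0$. Let $\xi_j$ be the value of $v_2$ at that time.
- At the other $d$ times of block $j$, set $u_1=1$. Let the values of $u_3$ form a free vector $r_j\in\mathbb R^d$.
- Set all remaining coordinates of the trajectory to zero.

Then $\dot\theta_l=\xi_j$ at the last $d$ times of block $j$, and $\xi=(\xi_1,\dots,\xi_d)\sim\mathcal N(0,I)$. Equation (14) becomes

$$
\dot a_{k_0+1:k_0+d}=2\delta B\xi+\epsilon_{k_0+1:k_0+d},\qquad \dot a_{1:k_0}=\delta\widetilde B\xi+\epsilon_{1:k_0}.
$$

The matrices $B$ and $\widetilde B$ are linear in $r=(r_1,\dots,r_d)$ and independent of $\delta$. Column $j$ of $B$ is $\mathcal H_jr_j$, where $\mathcal H_j$ is one of the above Hankel matrices with its columns reversed. Hence, $r\mapsto B$ is a linear bijection onto $\mathbb R^{d\times d}$.

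Gaussian conditioning gives

$$
\Gamma=I+4\delta^2B\,(I+\delta^2\widetilde B^T\widetilde B)^{-1}B^T .
$$

As $\delta\to0$, the matrix $(\Gamma-I)/(4\delta^2)$ converges to $BB^T$, together with its derivatives in $r$. At the point where $B=I$, the derivative of $BB^T$ is $E\mapsto E+E^T$. This is onto the symmetric matrices. Surjectivity persists for small $\delta>0$, which proves the lemma. ∎

### B. Proof of the Theorem

The map (7) is quadratic, so it equals $f_{\vartheta^\circ}$ for some $\vartheta^\circ$. By Lemma 4, some minor of order $d(d+1)/2$ of $\partial\Gamma/\partial x_{1:k_0}$ is non-zero at $(x^\circ,\vartheta^\circ)$.

Keep $x^\circ$ fixed and regard this minor as a function of $\vartheta$. By Lemma 1 and the bound $V_k\succeq I$, it is analytic on $\mathbb R^J$. The zero set of an analytic function on $\mathbb R^J$ that is not identically zero is closed and has measure zero [17]. For every $\vartheta$ outside this set, Lemma 3 gives

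$$
m\ge\frac{d(d+1)}2-d=\frac{d(d-1)}2 . \qquad ∎
$$

## Appendix C: Proofs of Theorem 3 and Corollary 1

### A. The forward filter

The vectors $u_k$ are independent, and each is measured only by $y_k$. Hence, $\hat u_k$ is the conditional mean of $u_k$. The coordinate $\theta$ is the last value of $\phi$ loaded in the period, if any, plus unmeasured centred noise. Hence, $\hat\theta_k$ is also a conditional mean.

Condition on the processes $u$, $\theta$ and $y$. The variables $\chi_k$ and the process noises of $z$ remain independent standard normals. Thus, $(\chi,z)$ has mean zero, and the mean of $z_{i_1}z_{i_2}$ is the sum of the true weights $\beta$ written to cell $i$ since the reset.

At each write, $\theta$ and $r$ are independent given the measurements. Therefore, during the reads, the mean of $z_{i_1}z_{i_2}$ given the measurements is $c_i$ in (8). By (9), $\hat t_k$ and $\hat o_k$ are conditional means as well.

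The resets make the law of $x_k$ periodic for $k\ge1$, and $x_k$ is a polynomial in Gaussian variables. Since $\mathbb E\|x_k-\hat x_k\|^2\le\mathbb E\|x_k\|^2$, part (a) follows.

### B. An estimator with unrestricted memory

The coordinates $\hat\chi$ and $\hat z$ are zero. So are $\hat\theta$ before the first load and $\hat t$ before the reads. Estimate the other coordinates as follows.

| Coordinate | Estimate | MSE at most |
|---|---|---|
| $\hat\phi$ | $\alpha_1\phi$ | $\sigma^2$ |
| $\hat r$ | $\alpha_2r$ | $\sigma^2\eta^2$ |
| $\hat\theta$ after load $j$ | $\alpha_1\phi_j$ | $\sigma^2$ |
| $\hat o_k$ | $a_k$ | $\sigma^2\eta^2$ |
| $\hat t_{k_*+j}$, $j\le d_1$ | $\alpha_1\phi_j$ | $\sigma^2$ |

These errors total at most $3.5\sigma^2$ per step.

For $i>d_1$, the actions $a_{k_*+j+1}=c_j+\sigma\epsilon_{k_*+j+1}$, $j\le d_1$, are available at time $k_*+i$. Estimate $\hat t_{k_*+i}$ by $\gamma\alpha_2d_1^{-1/2}\sum_jr_{ij}a_{k_*+j+1}$. By (8), the error is

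$$
\frac{\gamma\alpha_2\sigma}{\sqrt{d_1}}\sum_{j\le d_1}\big(\eta\,\nu_{ij}c_j-r_{ij}\epsilon_{k_*+j+1}\big).
$$

The $2d_1$ terms in this sum are uncorrelated and centred, and each has variance at most $\eta^2$ because $\mathbb Ec_j^2=\alpha_1\le1$. The MSE is therefore at most $2\gamma^2\sigma^2\eta^2$. These $d_2$ reads contribute at most $2d_2\gamma^2\sigma^2\eta^2/T=2\sigma^2$ to the period average. This proves part (b).

### C. The lower bound

Fix a period. Divide the independent sources of randomness into four groups:

- the rows $\mathbf r_i=(r_{ij})_{j\le d_1}$ for $i>d_1$, collectively $\mathbf r$;
- the vector $\xi=(\xi_j)_{j\le d_1}$;
- the process noises of $z$ in the first $k_*$ steps of the period;
- everything else, denoted by $W$, including other periods and the filter's seed.

Write $s=s_{k_*}$ and $z=z_{k_*}$. By (9), the actions in this period up to time $k_*$ are pure noise. Hence, $\xi$ is independent of $(s,z,\mathbf r,W)$.

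**Claim 1.** $\mathcal I(\mathbf r;s,z\mid W)\le S+1$.

*Proof.* The values of $\theta$ and $\chi$ are determined by $W$. Given $W$, the vector $z$ is a constant plus $A\mathbf r$ plus independent $\mathcal N(0,k_*I)$ noise. Each column of $A$ has squared norm $\theta^2\chi^2/d_1$, evaluated at the corresponding write.

At every write, $\mathbb E[\theta^2\chi^2]=\mathbb E\theta^2\le d_2+2$. Thus, $\mathbb E\|A\|_F^2\le d_2(d_2+2)$, and

$$
\mathcal I(\mathbf r;z\mid W)=\tfrac12\,\mathbb E\log_2\det\Big(I+\frac{AA^T}{k_*}\Big)\le\frac{\mathbb E\|A\|_F^2}{2k_*\ln2}\le\frac{d_2}{2d_1\ln2}<1 .
$$

The last step uses $d\ge6$, which gives $d_2/d_1\le4/3$. The memory state $s$ contributes at most $S$ further bits. ∎

For $i>d_1$, let $O_i=(s,z,W,\mathbf r_{d_1+1},\dots,\mathbf r_{i-1})$ and $S_i=\mathcal I(\mathbf r_i;O_i)$. The rows are independent of each other and of $W$. The chain rule and Claim 1 give

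$$
\sum_{i>d_1}S_i=\mathcal I(\mathbf r;s,z\mid W)\le S+1. \tag{15}
$$

**Claim 2.** *For $i>d_1$, the filter's MSE for $\hat t_{k_*+i}$ is at least $\gamma^2\alpha_1^2\alpha_2^2\sigma^2\,4^{-S_i/d_1}$.*

*Proof.* The states at times $k_*+1,\dots,k_*+i$ are functions of $(z,W)$. By (9), the actions at these times involve only $W$ and the cells $1,\dots,i-1$. Hence, $\check x_{k_*+i}$ is a function of $(O_i,\xi)$, and its MSE for $\hat t_{k_*+i}$ is at least $\gamma^2\,\mathbb E\,\mathrm{Var}(c_i\mid O_i,\xi)$.

Let $c=(c_1,\dots,c_{d_1})^T$ and $X_i=\mathrm{Cov}(\mathbf r_i\mid O_i)$. Since $\xi$ is independent of $(\mathbf r_i,O_i)$, equation (8) gives

$$
\mathrm{Var}(c_i\mid O_i,\xi)=\frac{\alpha_2^2}{d_1}\,c^TX_i\,c .
$$

Given $O_i$, the vector $c$ has covariance $\alpha_1^2\sigma^2I$. Averaging over $\xi$ therefore gives at least $\alpha_1^2\alpha_2^2\sigma^2\,\mathrm{Tr}X_i/d_1$.

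The Gaussian rate-distortion bound [18, Ch. 10] states that any estimate of a standard normal vector in $\mathbb R^{d_1}$ that carries at most $S_i$ bits about it has MSE at least $d_1\,4^{-S_i/d_1}$. Applying it to $\mathbb E[\mathbf r_i\mid O_i]$ gives $\mathbb E\,\mathrm{Tr}X_i\ge d_1\,4^{-S_i/d_1}$. ∎

Sum Claim 2 over the $d_2$ values of $i$. Convexity and (15) yield

$$
\mathcal E\ \ge\ \frac{\gamma^2d_2}{T}\,\alpha_1^2\alpha_2^2\,\sigma^2\,4^{-(S+1)/(d_1d_2)}=\frac{\alpha_1^2\alpha_2^2\,\sigma^2}{\eta^2}\,4^{-(S+1)/N}.
$$

Finally, $\alpha_1^2\alpha_2^2\ge(4/5)^2(16/17)^2>0.55$. Together with part (b), this proves part (c). ∎

### D. Proof of Corollary 1

We show by induction that, for all $k\ge1$, the pair $(\check x_k,\Sigma_k^*)$ is split and the rows of $\overline\Sigma_k$ indexed by $t$, $o$ and $b$ vanish.

At the first step, $f_0\equiv0$. Every simulated forward step therefore returns a split pair with $p=b=0$, whatever the initialization.

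At later steps, a zero diagonal entry of $\overline\Sigma_k$ forces the corresponding row of any square root to vanish. By the induction hypothesis, all sigma points have $b=0$ and agree in $t$ and $o$. By Lemma 2, each simulated step returns a split pair. Its $t$-coordinate depends only on $\Sigma_k^*$, and its $o$-coordinate depends only on the common value of $t$.

In both cases, the propagated points agree in $t$, $o$ and $b$, so these rows of the predicted covariance vanish. Since $g(x)=o$ is constant over the propagated points, the inverse gain is zero. Averaging the simulated covariances preserves their block structure. This completes the induction.

Because its gain is always zero, I-UKF's estimate does not depend on $\xi$. Given all randomness except $\xi$, equation (8) shows that, for $i>d_1$, the variance of $c_i$ is

$$
\frac{\alpha_1^2\alpha_2^2\sigma^2}{d_1}\sum_{j\le d_1}(r_{ij}+\sigma\eta\nu_{ij})^2 .
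$$

Its expectation exceeds $0.55\sigma^2$. The MSE for $\hat t_{k_*+i}$ is thus at least $0.55\gamma^2\sigma^2$. Summing over $i>d_1$ gives $\mathcal E\ge0.55\sigma^2/\eta^2\ge\mathcal E^*/(10\eta^2)$. ∎
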